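# Policy chattering is universal: convergence of ε-greedy Q-learning with state–action aggregation is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Dynamic Programming (ADP) replaces the $Q$ value-function of a Markov Decision Process (MDP) by a member of a small family. The simplest family consists of the functions that are constant on the cells of a partition of the state–action pairs. On it, projected $Q$ iteration converges under the $(\min,+)$ projection and under every fixed least squares projection. When samples come from the current $\epsilon$-greedy policy, the weights remain bounded, but the policy may chatter.

We show that chattering can reproduce arbitrary piecewise linear dynamics. Fix any rational discount factor $\alpha$ and exploration rate $\epsilon$ in $(0,1)$. For every continuous, rational, piecewise linear vector field that points into a cube, we construct a finite deterministic MDP with two actions, together with a partition. With suitable initial weights and step sizes $1/(t+t_0)$, both Q-learning and SARSA are asymptotic to an embedded trajectory of the field, with probability tending to one as $t_0\to\infty$. We deduce that it is undecidable whether their weights converge almost surely for all nonincreasing Robbins–Monro step sizes and all initial weights in the natural range.

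We also consider least squares projected $Q$ iteration with general linear features and $d\ge2$ uniformly sampled actions. It is a contraction when $\alpha^2d<1$. We show that its convergence to $Q^*$ from every initial point is undecidable when $\alpha^2d>1$.

## 1 Introduction

An optimal policy of an MDP can be read off from $Q^*$, the fixed point of the $Q$-Bellman operator $H$. For large problems, ADP methods compute a weight vector $r\in\mathbf R^k$ and use a linear function approximation (LFA) $\Phi r$ in place of $Q^*$. The basic scheme is

$$\Phi r_{t+1}=\Pi H\Phi r_t, \tag{1}$$

where $\Pi$ is a weighted least squares projection. Q-learning and SARSA are related sample-based schemes, in which the weighting is set by the policy being followed.

Chandrashekar and Bhatnagar [7] point to two shortcomings of conventional LFAs. The iteration (1) has no general convergence proof, and approximate policy improvement may *chatter* between policies. They pass to $(\min,+)$ LFAs, where the monotonicity of the projection gives convergence on every MDP. Their experiments use indicator features of a partition of the state–action pairs. For such features the conventional and $(\min,+)$ spans coincide, so any difference between the schemes comes from the way they project. This leads us to ask what chattering can do on this common family, and whether some criterion identifies the MDPs on which learning converges.

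Chattering was described by Bertsekas and Tsitsiklis [4] and by Gordon [10], and Sutton [17] listed the behaviour of on-policy control with LFAs as an open question. Convergence is known when the policy depends on the weights with a small Lipschitz constant [12, 15]. For wider classes of policies, the known guarantees give convergence to a bounded region [11, 13, 20]. Gopalan and Thoppe [8] analyse $\epsilon$-greedy schemes by differential inclusions and explain policy oscillation by sliding modes. Theirs is the closest work to ours. For a fixed sampling distribution and general features, divergence was shown in [2, 18].

These works supply sufficient conditions and examples. We show that no checkable condition is both necessary and sufficient. Our contributions are the following.

1. We show that $\epsilon$-greedy Q-learning and SARSA with state–action aggregation can follow any continuous rational piecewise linear vector field that points into a cube (Theorem 5). Two actions and deterministic transitions suffice, for all rational $\alpha,\epsilon\in(0,1)$.
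2. We show that almost sure convergence of these schemes, in the sense of Definition 1, is undecidable (Theorem 8 and Corollary 1). On the same MDPs and the same family of functions, the $(\min,+)$ iteration converges geometrically.
3. For general features and $d\ge2$ uniformly sampled actions, we show that global convergence of (1) to $Q^*$ is undecidable whenever $\alpha^2d>1$, even if $Q^*$ lies in the span of the features (Theorem 10). For $\alpha^2d<1$ the iteration is a contraction.

Several ideas in the proofs are borrowed. We use Hooper's method of recursive restarts [21], a two-phase clock as in Branicky [6], and equivalent control from the theory of sliding modes [19]. We also use the idea of shadowing a stochastic approximation by an exact trajectory [3]. Theorem 10 rests on the undecidability of stability for saturated linear systems [5]. Turing completeness has been shown for the replicator dynamics of games [1], a deterministic differential equation. Theorems 5 and 8 concern the stochastic algorithms themselves.

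We do not treat softmax exploration, and our partitions are of state–action pairs rather than of states alone.

## 2 Markov Decision Processes

We consider a finite state space $S$, actions $A=\{1,\dots,d\}$, rewards $g_a(s)$, transition probabilities $p_a(s,s')$ and a discount factor $\alpha\in(0,1)$. All these data are rational. The $Q$-Bellman operator is

$$(HQ)(s,a)=g_a(s)+\alpha\sum_{s'}p_a(s,s')\max_{a'}Q(s',a').$$

It is a contraction with factor $\alpha$ in the $L_\infty$ norm, and $Q^*$ is its unique fixed point [4].

The *$\epsilon$-greedy policy* of $Q$ chooses a uniformly random action with probability $\epsilon$. Otherwise it chooses the greedy action, which is the first maximizer of $Q(s,\cdot)$. Throughout, $\epsilon\in(0,1)$ is rational and $|\cdot|$ denotes the Euclidean norm.

## 3 Approximate Dynamic Programming with aggregation

Partition $S\times A$ into $k$ *cells*, and let $\kappa(s,a)$ be the cell of $(s,a)$. For $r\in\mathbf R^k$ put $Q_r(s,a)=r(\kappa(s,a))$. This is $\Phi r$ for the indicator matrix with entries $1$ and $0$. It is also the $(\min,+)$ product $\Phi\otimes r$ for the indicator matrix with entries $0$ and $+\infty$.

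### 3.1 Fixed projections

The $(\min,+)$ projection takes the maximum over each cell, and a least squares projection with fixed positive weights takes a weighted mean. Both are nonexpansive in the $L_\infty$ norm. In either case the projected $Q$ iteration is therefore a contraction with factor $\alpha$ [7, 9, 18].

### 3.2 Q-learning and SARSA

These schemes follow one trajectory $(s_t,a_t)$. Each action is drawn from the $\epsilon$-greedy policy of the latest available weights. At time $t$ only the weight of $j=\kappa(s_t,a_t)$ changes:

$$r_{t+1}(j)=r_t(j)+\gamma_t\big(g_{a_t}(s_t)+\alpha U_t-r_t(j)\big). \tag{2}$$

For Q-learning $U_t=\max_aQ_{r_t}(s_{t+1},a)$, and for SARSA $U_t=Q_{r_t}(s_{t+1},a_{t+1})$. We call $g_{a_t}(s_t)+\alpha U_t$ the *target* of the update.

**Definition 1.** Step sizes are *admissible* if they are nonincreasing, lie in $(0,1]$, and satisfy $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. A weight vector is *admissible* if

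$$\|r\|_\infty\le\bar r:=\max_{s,a}|g_a(s)|/(1-\alpha).$$

A scheme is *convergent* on a given MDP and partition if $r_t$ converges almost surely for every initial state, every admissible $r_0$ and all admissible step sizes.

By (2), admissible weights remain admissible. In particular, the iterates never diverge to infinity.

## 4 MDPs that simulate a vector field

A *form* is an affine function with rational coefficients. A map is *piecewise linear* (PL) if it is continuous and its domain is a finite union of rational polyhedra, on each of which its coordinates are forms. A PL field $V$ on $B=[-\rho,\rho]^n$ *points inward* if $y_iV_i(y)<0$ whenever $|y_i|=\rho$.

Fix such a field, and let $\pi$ be the nearest-point projection onto $B$. Choose a rational $\tau>0$ so that $W=\tau V\circ\pi$ has Lipschitz constant at most $1/16$. Put

$$v=\pi+W.$$

Then $v$ is bounded and PL on $\mathbf R^n$, and $v(y)-y=\tau V(y)$ on $B$. We build an MDP with two actions on which the weights follow $\dot y=v(y)-y$.

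### 4.1 Cells and instructions

There are two *ground cells* $o,o'$ and $n$ *relay cells* $j_1,\dots,j_n$. There is also one cell for each member of a finite set $\mathcal L$ of forms, which contains the coordinate functions. The relay and form cells are the *working cells*.

Let $x\in\mathbf R^n$ be the weights of the coordinate functions, and put

$$z_i=r(j_i)-r(o'),\qquad \zeta_\ell=r(\ell)-\ell(x),\qquad \eta=\big(r(o)-r(o'),\,r(o')\big).$$

Let $\iota(y)$ be the weight vector for which $x=y$ and $z,\zeta,\eta$ vanish. The map $\iota$ is affine and injective.

A *visit* to a cell is a state whose two actions both lie in that cell and have the same reward and successor. Rewards are zero unless stated. We use three instructions.

- **Pay**$(j,g)$ is a visit to $j$ with reward $g$, followed by a visit to $o$.
- **Copy**$(j,\ell)$ consists of visits to $j$, $\ell$ and $o$, in this order.
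- **Test**$(j)$ is a state whose first action lies in $j$ and whose second lies in $o'$, followed by a visit to $o$. Its result $b$ is $1$ or $-1$ according as the first or second action was taken.

A *round* begins with a visit to $o$ and runs a finite program, which may branch on the results of its tests. The next round then begins. The state records the position in the round and the results so far, so the MDP is finite and deterministic.

Every test will be preceded by a visit to $o$. Thus Q-learning and SARSA use the same targets for all cells other than $o$, and the arguments below apply to both.

In the rest of this section, weights are evaluated at the start of the current round, and $\gamma$ is the first step size of that round. Constants in $O(\cdot)$ do not depend on the step sizes or on the admissible initial weights. During a round the weights move by $O(\gamma)$.

Given the past, the result of a test has mean $1-\epsilon$ if the first action is greedy, and mean $-(1-\epsilon)$ otherwise. Hence the result of Test$(j)$ satisfies

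$$\xi\,\mathbf E[b]\ge(1-\epsilon)|\xi|-O(\gamma),\qquad \xi=r(j)-r(o'), \tag{3}$$

where the expectation is conditional on the start of the round.

**Lemma 2.** Given a PL function $F:\mathbf R^n\to\mathbf R$ and a relay cell $j$, one can compute a finite program of instructions Test$(\ell)$ and Copy$(j,\ell)$ with the following property. Given any history preceding it, the sum of $\alpha\ell(x)$ over the Copy instructions it executes has expectation

$$F(x)+O(|\zeta|+|\eta|+\gamma).$$

**Proof:** Say that such a program *delivers* $F$. A form $\ell$ is delivered by Copy$(j,\ell/\alpha)$. Sums are delivered by concatenation.

Next let $F=c\max(\ell_1,\dots,\ell_q)$, with $c$ rational of either sign. We use induction on $q$. Let $F_1$ and $F_2$ be obtained by deleting $\ell_2$ and $\ell_1$ respectively. Execute Test$(\ell_1-\ell_2)$, and on result $b$ deliver

$$\frac{F_1+F_2}{2}+\frac{b\,(F_1-F_2)}{2(1-\epsilon)}.$$

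The mean of this expression is $F_1$ if the first action is greedy, and $F_2$ otherwise. This equals $F$ at $x$ unless $|\ell_1(x)-\ell_2(x)|=O(|\zeta|+|\eta|+\gamma)$. In that case both $F_1(x)$ and $F_2(x)$ are within the permitted error of $F(x)$.

Finally, let $F$ be any PL function. Choose hyperplanes $\ell_i=0$ that contain the boundaries of its pieces. Adding a large multiple of $\sum_i|\ell_i|$ makes $F$ convex, so $F$ is a difference of two maxima of forms. $\blacksquare$

### 4.2 The construction

Let $\mathcal L$ consist of the coordinate functions and the forms that Lemma 2 uses for $v_1,\dots,v_n$. Choose a rational $M$ with $(1-\epsilon)M\ge\sup_y\|v(y)\|_\infty$. After its initial visit, a round has five stages.

1. For each $i$, deliver $v_i$ to $j_i$.
2. For each $i$, let $b_i$ be the result of Test$(j_i)$ and execute Pay$(j_i,-Mb_i)$. Then execute Pay$(\ell,h\,\ell(Mb))$ for each $\ell\in\mathcal L$, where $b=(b_1,\dots,b_n)$.
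3. Execute instructions Pay$(j,0)$ until each working cell has been updated exactly $h$ times in this round. Then visit $o$ until the round has lasted exactly $L_0$ steps.
4. Repeat $L_1$ times: let $b'$ be the result of Test$(o)$, and execute Pay$(o,-Rb')$.
5. Visit $o'$ for $L_2$ steps, and then visit $o$ for $L_2$ steps.

The number of updates in stages 1 and 2 does not depend on the rewards. So we can choose $h$, and then $L_0$, large enough for every branch.

Choose a rational $R$ that bounds the absolute rewards of stage 2 and also $\|\iota(y)\|_\infty$ on $B$. Then $\bar r=R/(1-\alpha)$, and $\iota(y)$ is admissible for $y\in B$. Finally choose integers

$$L_1\ge\frac{2L_0}{(1-\alpha)(1-\epsilon)},\qquad L_2\ge\frac{h+4(L_0+4L_1+1)}{1-\alpha}. \tag{4}$$

Every round has length $L=L_0+4L_1+2L_2\ge h$.

The construction uses chattering as an amplifier. Stage 1 pushes $z_i$ with force $v_i(x)$, and stage 2 pushes it back towards zero. The greedy action at Test$(j_i)$ should therefore alternate in just the proportion that makes $Mb_i$ average to $v_i(x)$. The rewards pass this average on to $x$.

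To make this precise, define

$$y=x+hz,\qquad \lambda_m=h\gamma_{mL},\qquad \beta_m=\gamma_{mL}^2+\gamma_{mL}-\gamma_{(m+1)L}.$$

On $y$, and on $\Psi$ below, a subscript $m$ denotes the value at the start of round $m$. We write $\mathbf E_m$ for conditional expectation at that time. Admissible step sizes give $\sum\lambda_m=\infty$ and $\sum\beta_m<\infty$.

**Lemma 3.** There is a positive definite quadratic form $\Psi$ in $(z,\zeta,\eta)$ such that

$$\mathbf E_m\Psi_{m+1}\le(1-\lambda_m)\Psi_m+O(\beta_m), \tag{5}$$

$$\mathbf E_my_{m+1}=y_m+\lambda_m\big(v(y_m)-y_m\big)+O\big(\lambda_m\sqrt{\Psi_m}+\beta_m\big). \tag{6}$$

Moreover $|r_{mL}-\iota(y_m)|=O(\sqrt{\Psi_m})$.

**Proof:** Drop the index $m$, and let $\Delta$ denote the expected increment over the round. Along each path, we replace the step sizes and weights in the increments (2) by their values at the start of the round. This changes the total by $O(\beta)$. All relations below hold up to this error.

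*Ground cells.* We separate four contributions to $\eta\cdot\Delta\eta$.

- The updates of $o$ in the first $L_0$ steps change only $\eta_1$, by at most $2L_0\bar r\gamma$ in total.
- The rewards of stage 4 contribute at most $-\gamma L_1R(1-\epsilon)|\eta_1|$, by (3). By (4), this outweighs the first contribution.
- Stage 5 contributes $-\gamma L_2(1-\alpha)|\eta|^2$, apart from a correction $\gamma\alpha\eta_1$ to the last update of $o'$.
- There remain this correction, the updates of $o'$ in the first $L_0$ steps, and the updates of stage 4 without their rewards. These are at most $L_0+4L_1+1$ terms. Each involves only ground weights, which are at most $\sqrt2|\eta|$ in absolute value, so each moves $\eta$ by at most $4\gamma|\eta|$.

The choice of $L_2$ now gives

$$\eta\cdot\Delta\eta\le-\lambda|\eta|^2. \tag{7}$$

*Form cells.* Put $\bar b=\mathbf E_mb$. The cell $\ell$ is updated $h$ times. Each target is $\alpha r(o)$, with the reward $h\ell(Mb)$ added once. Therefore

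$$\Delta r(\ell)=\lambda\big(\ell(M\bar b)-r(\ell)+O(|\eta|)\big),\qquad \Delta x=\lambda\big(M\bar b-x+O(|\eta|)\big). \tag{8}$$

Since $\ell$ is affine, $\bar b$ cancels in $\Delta\zeta_\ell$. Thus

$$\zeta\cdot\Delta\zeta\le-\lambda|\zeta|^2+O(\lambda|\zeta||\eta|). \tag{9}$$

*Relay cells.* The target of $j_i$ in Copy$(j_i,\ell)$ is $\alpha\ell(x)+\alpha\zeta_\ell$. Also $\Delta r(o')=O(\gamma|\eta|)$. Lemma 2 gives

$$\Delta z_i=\gamma\big(v_i(x)-M\bar b_i-hz_i+O(|\zeta|+|\eta|)\big). \tag{10}$$

By (3) and the choice of $M$, we have $z_i(v_i(x)-M\bar b_i)\le O(\gamma)$. Hence

$$z\cdot\Delta z\le-\lambda|z|^2+O\big(\lambda|z|(|\zeta|+|\eta|)\big). \tag{11}$$

Take $\Psi=|z|^2+K_1|\zeta|^2+K_2|\eta|^2$. Squared increments are $O(\gamma^2)$, so (7), (9) and (11) bound $\Delta\Psi$ by $-2\lambda\Psi$ plus cross terms. If $K_1$ and then $K_2$ are large enough, the cross terms are at most $\lambda\Psi$. This proves (5).

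By (8) and (10), $\bar b$ also cancels in $\Delta y$:

$$\Delta y=\lambda\big(v(x)-y+O(|\zeta|+|\eta|)\big).$$

Since $v$ is Lipschitz and $y-x=hz$, this proves (6). The last assertion follows from the definition of $\iota$. $\blacksquare$

## 5 Universality of policy chattering

We need the following standard fact about stochastic approximation.

**Lemma 4.** Let $F$ be a Lipschitz field on $\mathbf R^n$, and let

$$y_{m+1}=y_m+\lambda_m(F(y_m)+u_m)+u'_m$$

be a bounded sequence. Suppose that $0<\lambda_m\to0$, $\sum\lambda_m=\infty$, $u_m\to0$, and $\sum u'_m$ converges. Then the limit points of $(y_m)$ form a compact connected set, which the flow of $F$ maps onto itself at every time.

**Proof:** See [3, Proposition 4.1 and Theorem 5.7]. $\blacksquare$

**Theorem 5.** Let $V$ be a PL field pointing into the cube $B$, with flow $\varphi$. From $V$, $\alpha$ and $\epsilon$ one can compute a finite deterministic MDP with two actions, a partition, and an injective affine map $\iota$, such that Q-learning and SARSA both satisfy the following.

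**(a)** Take any initial state, any admissible $r_0$ and any admissible step sizes. Almost surely, the set of limit points of $r_t$ is $\iota(\Omega)$ for a compact connected $\Omega\subset B$ with $\varphi_s(\Omega)=\Omega$ for all $s\ge0$.

**(b)** Let $y^\circ$ be interior to $B$ and let $\delta>0$. Start at the first state of a round, with $r_0=\iota(y^\circ)$ and $\gamma_t=1/(t+t_0)$. With probability tending to one as $t_0\to\infty$, there is a point $y^\infty$ with

$$|y^\infty-y^\circ|\le\delta,\qquad r_t-\iota\big(\varphi_{\theta_t}(y^\infty)\big)\to0 .$$

Here $(\theta_t)$ is a deterministic nondecreasing sequence, depending on $t_0$, with $\theta_t\to\infty$ and $\theta_{t+1}-\theta_t\to0$.

**Proof:** Use the MDP of Section 4. The weights move by $O(\gamma_{mL})$ within round $m$, so it suffices to consider the starts of rounds. Any other initial state reaches such a start within $L$ steps. By Lemma 3,

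$$y_{m+1}=y_m+\lambda_m(v(y_m)-y_m)+\mu_m+\nu_m. \tag{12}$$

Here $\mu_m$ is a martingale difference of size $O(\lambda_m)$, and $|\nu_m|=O(\lambda_m\sqrt{\Psi_m}+\beta_m)$.

(a) By (5) and the Robbins–Siegmund theorem [16], almost surely $\Psi_m$ converges and $\sum\lambda_m\Psi_m<\infty$. Hence $\Psi_m\to0$. The series $\sum\mu_m$ converges almost surely, because $\sum\lambda_m^2<\infty$.

Lemma 4 now shows that the limit set $\Omega$ of $(y_m)$ is invariant for $\dot y=v(y)-y$. This field has $y_i\dot y_i<0$ whenever $|y_i|\ge\rho$. At a point of $\Omega$ where $|y_i|$ is largest, invariance forces $y_i\dot y_i=0$. Thus $\Omega\subset B$, where the field is $\tau V$. The last assertion of Lemma 3 completes (a).

(b) Let $t_0\ge L$ and $\sigma_m=\sum_{i<m}\lambda_i$. Below, $C$ denotes constants independent of $t_0$.

We have $\lambda_m=h/(mL+t_0)\le1$ and $\beta_m\le C\lambda_m^2$. Since $h\le L$, comparison with an integral gives $\sigma_m\le1+\ln(\lambda_0/\lambda_m)$. Consequently, for each fixed $c>0$,

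$$\lambda_m\le C\lambda_0e^{-\sigma_m},\qquad \sum_{i\ge m}\lambda_ie^{-c\sigma_i}\le Ce^{-c\sigma_m}. \tag{13}$$

*The errors decay exponentially in $\sigma_m$.* From (5) and (13),

$$e^{\sigma_{m+1}}\mathbf E\Psi_{m+1}\le e^{\sigma_m}\mathbf E\Psi_m+C\lambda_0\lambda_m.$$

As $\Psi_0=0$, this gives $\mathbf E\Psi_m\le C\lambda_0\sigma_me^{-\sigma_m}\le C\lambda_0e^{-\sigma_m/2}$.

It follows that the tails $T_m=\sum_{i\ge m}(\mu_i+\nu_i)$ exist and tend to zero almost surely. We bound the martingale part in $L_2$, using Doob's inequality for the supremum, and the other part by (13). This gives

$$\mathbf E|T_m|\le C\sqrt{\lambda_0}\,e^{-\sigma_m/4},\qquad \mathbf E\sup_m|T_m|\le C\sqrt{\lambda_0}. \tag{14}$$

*Comparison with the flow.* Let $\psi$ be the flow of $W$ on $\mathbf R^n$. It is defined for all real times, and $\psi_s$ has Lipschitz constant at most $e^{|s|/16}$.

Put $\hat y_m=y_m+T_m$. If $y_m\in B$, then (12) reads $\hat y_{m+1}=\hat y_m+\lambda_mW(y_m)$, and so

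$$|\hat y_{m+1}-\psi_{\lambda_m}(\hat y_m)|\le d_m:=C\lambda_m(|T_m|+\lambda_m). \tag{15}$$

Let $\Sigma=\sum_me^{\sigma_{m+1}/8}d_m$. By (13) and (14), $\mathbf E\Sigma\le C\sqrt{\lambda_0}$.

Choose a slightly smaller concentric cube $B'$ that contains $y^\circ$ in its interior and into which $V$ still points. Decrease $\delta$ so that the $\delta$-ball about $y^\circ$ lies in $B'$ and the $\delta$-neighbourhood of $B'$ lies in $B$. By Markov's inequality, the event

$$\Sigma\le\delta/2,\qquad \sup_m|T_m|\le\delta/2$$

has probability tending to one as $t_0\to\infty$. We work on this event.

Put $p_m=\psi_{-\sigma_m}(\hat y_m)$, so that $|p_0-y^\circ|\le\delta/2$. If $y_m\in B$, then (15) gives

$$|p_{m+1}-p_m|\le e^{\sigma_{m+1}/16}d_m.$$

Thus, if $y_0,\dots,y_m\in B$, then $|p_{m+1}-y^\circ|\le\delta$. Forward invariance of $B'$ gives $\hat y_{m+1}\in B'$, and hence $y_{m+1}\in B$. By induction these statements hold for all $m$.

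Therefore $p_m$ converges to a point $y^\infty$ within $\delta$ of $y^\circ$, and

$$|\hat y_m-\psi_{\sigma_m}(y^\infty)|\le e^{\sigma_m/16}|p_m-y^\infty|\le\sum_{i\ge m}e^{\sigma_{i+1}/8}d_i\to0 .$$

On $B$ we have $\psi_s=\varphi_{\tau s}$ for $s\ge0$. Since $T_m\to0$ and $\Psi_m\to0$, assertion (b) follows with $\theta_t=\tau\sigma_{\lfloor t/L\rfloor}$. $\blacksquare$

**Example 1.** Let $n$ be even, and let $q_i$ be the $i$th prime. Take $V(y)=-y$ on the boundary of $B$, and near the origin take $\dot y_{2i-1}=-y_{2i}$, $\dot y_{2i}=q_iy_{2i-1}$. The frequencies $\sqrt{q_i}$ are rationally independent. Let $y^\circ$ be small with no zero coordinate. By (b), with probability tending to one, the limit points of the weights fill a torus of dimension $n/2$.

## 6 Undecidability of convergence

It is undecidable whether a two-counter machine $\mathcal M$ halts when started with both counters zero [14]. Convergence concerns all initial weights, so we need a simulation of $\mathcal M$ that recovers from an arbitrary starting point.

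### 6.1 A stack machine

A *stack machine* has finitely many control states, one of which is *stop*. It has four stacks, each an infinite word over a finite alphabet. A *situation* is a control state other than stop, together with the four top symbols. The situation determines the next control state. For each stack, it also determines whether to push a given symbol, pop the top symbol, or do nothing.

The next lemma is a variant of Hooper's construction [21]. We prove it because we need the additional property (b).

**Lemma 6.** From $\mathcal M$ one can compute a stack machine and an initial situation such that:

**(a)** If $\mathcal M$ halts, the stack machine stops from every configuration.

**(b)** Otherwise, every run from the initial situation is infinite and pops none of the symbols initially on the stacks.

**Proof:** The alphabet consists of $1$, $*$ and finitely many *markers*. If a stack $X$ begins with $i$ ones followed by a marker, its *count* $\#X$ is $i$. Otherwise $\#X=\infty$.

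The count is zero exactly when a marker is on top. To increment a count, push $1$. To decrement a positive count, pop the top symbol if it is $1$, and do nothing if it is $*$.

Call the stacks $X_1,X_2,C_1,C_2$. The machine executes the following procedure, in which $\{X,Y\}=\{X_1,X_2\}$ and $\mu$ is a state of $\mathcal M$.

> **Run**$(X,Y)$
>
> 1. Push a marker on each of $Y,C_1,C_2$. Set $\mu$ to the initial state of $\mathcal M$.
> 2. While $\#X>0$: decrement $X$; call Run$(Y,X)$; increment $Y$; perform one step of $\mathcal M$ on $(\mu,\#C_1,\#C_2)$, and stop if $\mathcal M$ halts.
> 3. While $\#Y>0$: decrement $Y$; call Run$(Y,X)$; increment $X$; decrement each $C_i$ whose count is positive.
> 4. Pop the top symbols of $Y,C_1,C_2$ and return.

The marker pushed on $Y$ records the caller's $\mu$ and the line of the call. Every marker is such a record, so line 4 always has a place to return to. The roles of $X$ and $Y$ are exchanged at each call and return. Finitely many control states therefore suffice.

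The *argument* of a call is $\#X$ on entry. A call with finite argument $i$ makes inner calls with arguments below $i$. By induction, unless the machine stops, the call simulates the first $i$ steps of $\mathcal M$ and returns with all stacks restored. Here line 3 clears both counters, since they are at most $i$. The call pops only symbols that it pushed and the $i$ ones on top of $X$.

A call with argument $\infty$ stays in line 2 and makes inner calls with arguments $0,1,2,\dots$. It simulates $\mathcal M$ without a time limit. Starting at line 1 with $*$ on top of $X$ therefore gives (b).

For (a), suppose that $\mathcal M$ halts after $T\ge1$ steps and that some run is infinite. Every call made during this run has argument below $T$, since otherwise the machine would stop. Each such call therefore returns and changes nothing. Delete these calls from the run.

In what remains, the arguments of successive calls increase in the loop of line 2 and decrease in the loop of line 3. Both loops thus terminate. So the run reaches line 4 infinitely often, each time returning to a marker that was on a stack initially or pushed at its first step.

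Let $i_1,i_2,\dots$ be the values of $\#X$ just before these returns. After the $l$th return, the new $Y$ has count $i_l$. The machine then increments one of $X,Y$, and line 3 eventually transfers the whole count of $Y$ to $X$. Hence $i_{l+1}\ge i_l+1$. If $i_l\ge1$, this transfer makes a call with argument at least $i_l-1$. Some call therefore has argument at least $T$, a contradiction. $\blacksquare$

### 6.2 A vector field

**Lemma 7.** From $\mathcal M$ one can compute a PL field $V$ pointing into a cube $B\subset\mathbf R^8$, and a rational interior point $y^\circ$, such that:

**(a)** If $\mathcal M$ halts, the origin is asymptotically stable and attracts every trajectory in $B$.

**(b)** Otherwise, on every trajectory starting within $1/8$ of $y^\circ$, the first two coordinates rotate forever, at unit angular speed, on a circle of radius greater than $2$.

**Proof:** Number the symbols, the control states and the situations of Lemma 6, each by integers in $\{1,\dots,N\}$. Put $I=[0,N+1]$ and $K=8N$. A real number is *near* an integer if they differ by at most $1/4$. For $\theta\ge0$ write $[u]_\theta=\max(-\theta,\min(u,\theta))$.

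The coordinates are $y=(c_1,c_2,q,w,u_1,\dots,u_4)$. They hold a clock $c$, the control state, a copy of the situation, and the four stacks. Let $Z$ be the set of points satisfying the following conditions.

- We have $2\le\|c\|_\infty\le4$, and the other six coordinates lie in $I$.
- If $c_1>1$, then $q,u_1,\dots,u_4$ are near the entries of a situation.
- If $c_1<-1$, then $w$ is near the number of a situation.

Thus $Z$ is a finite union of closed rational boxes.

*The field.* On $Z$ the last six coordinates are stationary, with two exceptions.

If $c_1>1$ and $(q,u)$ is near situation $j$, put

$$\dot w=K[j-w]_{c_1-1}.$$

If $c_1<-1$ and $w$ is near $j$, let $q_j$ be the next control state in situation $j$, and put

$$\dot q=K[q_j-q]_{-c_1-1},\qquad \dot u_i=\pm K[b-u_i]_{-c_1-1}.$$

The sign is $+$ if situation $j$ pushes $b$ on stack $i$, and $-$ if it pops $b$. If it does neither, $\dot u_i=0$. These formulas vanish at $c_1=\pm1$, so they define a PL map on $Z$.

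Let $\rho=N+5$ and $B=[-\rho,\rho]^8$. On $\partial B$, and where $\|c\|_\infty\le1$, define the last six components of $V$ to be $-(q,w,u)$. These sets are at $L_\infty$ distance at least $1$ from $Z$. Extend the six components to $B$ by linear interpolation on a rational triangulation compatible with all the pieces.

For the clock, let $\chi(y)=2\rho\,\mathrm{dist}_\infty(y,Z)$, which is PL, and put

$$\dot c_1=-c_2-[2c_1]_{\chi(y)},\qquad \dot c_2=c_1-[2c_2]_{\chi(y)}. \tag{16}$$

On $\partial B$ and near the origin, $[2c_i]_\chi=2c_i$. Hence $V$ points inward and the origin is asymptotically stable.

*Trajectories in $Z$ simulate the stack machine.* On a trajectory that stays in $Z$, the clock rotates on a circle of radius at least $2\sqrt2$. The two *pulses* $c_1>1$ and $c_1<-1$ alternate. During each, $\theta(t)=|c_1(t)|-1$ is symmetric about the middle of the pulse, and is at least $1$ for a time at least $\pi/2$.

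For $b\in\{1,\dots,N\}$, let $P_b:\mathbf R\to\mathbf R$ be the solution map of $\dot u=K[b-u]_{\theta(t)}$ over one pulse. It is a homeomorphism. The distance $|u-b|$ never increases, and it decreases at rate at least $N$ while $\theta\ge1$ and $|u-b|\ge1/8$. Hence

$$P_b(I)\subset[b-\tfrac18,b+\tfrac18]. \tag{17}$$

By the symmetry of $\theta$, the equation with the opposite sign retraces the same paths backwards. Its solution map is exactly $P_b^{-1}$.

Associate with each real $u$ an infinite word by $S(u)=b\,S(P_b^{-1}u)$, where $b$ is the symbol closest to $u$ (the smaller one in a tie). By (17), $S(P_bu)=b\,S(u)$ for $u\in I$. If $u$ is near $b$, applying $P_b^{-1}$ deletes the first symbol of $S(u)$.

A full positive pulse holds $(q,u)$ fixed and brings $w$ near the number of their situation. The following negative pulse holds $w$ fixed and performs one step of the stack machine on the control state and the words $S(u_i)$. Thus a trajectory that stays in $Z$ forever yields an infinite run.

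(a) By (16), $|c|$ is nonincreasing, and its square has zero derivative only when $c=0$ or $y\in Z$. The limit set of any trajectory is invariant, and $|c|$ is constant on it. If this constant were positive, the limit set would lie in $Z$ and yield an infinite run, contrary to Lemma 6(a).

So $c=0$ on the limit set. There $\dot y=-y$, so the limit set contains the origin. Since the origin is asymptotically stable, the trajectory converges to it.

(b) Let $y^\circ$ have $c=(0,-3)$, $w=1$, and $(q,u)$ equal to the initial situation. Start within $1/8$ of $y^\circ$ and follow the formulas given on $Z$. The radius of the clock lies between $2\sqrt2$ and $4$, and the first pulse is positive.

By Lemma 6(b), the run is infinite and every pop undoes an earlier push. A push moves $u_i$ towards $b$ within $I$. The matching pop retraces that path and restores the earlier value exactly. By induction over the pulses, the curve stays in $Z$. It is therefore the trajectory of $V$, and its clock rotates forever. $\blacksquare$

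### 6.3 The main result

**Theorem 8.** Fix rational $\alpha,\epsilon\in(0,1)$. From a two-counter machine $\mathcal M$ one can compute a finite deterministic MDP with two actions, a partition of its state–action pairs, and admissible vectors $r^*,r^\circ$. For both Q-learning and SARSA they have the following properties.

**(a)** If $\mathcal M$ halts, then $r_t\to r^*$ almost surely, for every initial state, every admissible $r_0$ and all admissible step sizes.

**(b)** If $\mathcal M$ does not halt, start at the first state of a round with $r_0=r^\circ$ and $\gamma_t=1/(t+t_0)$. Then the probability that $r_t$ converges tends to zero as $t_0\to\infty$.

**Proof:** Apply Theorem 5 to the field of Lemma 7, and put $r^*=\iota(0)$ and $r^\circ=\iota(y^\circ)$.

If $\mathcal M$ halts, the origin is asymptotically stable and attracts every point of the compact set $B$, so it attracts $B$ uniformly. The only nonempty set that the flow maps onto itself is then $\{0\}$. Theorem 5(a) gives (a).

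If $\mathcal M$ does not halt, use Theorem 5(b) with $\delta=1/8$. The clock of $\varphi_{\theta_t}(y^\infty)$ goes round a circle infinitely often, in steps tending to zero. Since $\iota$ is affine and injective, $r_t$ does not converge on the event of that theorem. $\blacksquare$

**Corollary 1.** For each rational $\alpha,\epsilon\in(0,1)$, no algorithm decides whether Q-learning is convergent, in the sense of Definition 1, on a given finite deterministic MDP with two actions and a given partition. The same holds for SARSA.

## 7 Projected $Q$ iteration in conventional LFAs

For indicator features, fixing the projection restores convergence. We now show that for general features the question remains undecidable even with a fixed projection.

Let $d\ge2$, and suppose that the uniformly random policy gives an irreducible chain. Let $D$ be its stationary distribution on state–action pairs. Let $\Phi$ be rational with full column rank, and let $\Pi$ in (1) be the orthogonal projection for the norm $\|Q\|_D^2=\sum D(s,a)Q(s,a)^2$.

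The next lemma is a known sufficient condition, of the type used in [12].

**Lemma 9.** If $\alpha^2d<1$, then $\Pi H$ is a contraction in $\|\cdot\|_D$.

**Proof:** The stationary probability of a state $s$ is $dD(s,a)$, for any $a$. Jensen's inequality and stationarity give

$$\|HQ-HQ'\|_D^2\le\alpha^2\sum_s dD(s,1)\max_a|Q-Q'|(s,a)^2\le\alpha^2d\,\|Q-Q'\|_D^2 .$$

The projection $\Pi$ is nonexpansive in this norm. $\blacksquare$

**Theorem 10.** Fix $d\ge2$ and a rational $\alpha\in(0,1)$ with $\alpha^2d>1$. It is undecidable whether the iterates $\Phi r_t$ of (1) converge to $Q^*$ from every $r_0$. This holds even among instances in which $Q^*$ lies in the span of $\Phi$.

**Proof:** Let $\mathrm{sat}$ clip each coordinate to $[-1,1]$. By [5], it is undecidable whether every trajectory of

$$x_{t+1}=\mathrm{sat}(Gx_t) \tag{18}$$

converges to zero, where $G$ is a given rational $n\times n$ matrix. We embed (18) in (1).

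The MDP consists of a hub with zero features and finitely many *chains*. A chain has a rational weight $\omega>0$ and feature vectors $f_1,\dots,f_h$. Every action at the hub enters a chain, chosen with probability proportional to its weight.

At the $l$th state of a chain, the first action has feature $f_l$ and leads to the next state, or to the hub if $l=h$. The other actions have zero features and lead to the hub. The first action at the $l$th state has stationary probability proportional to $\omega d^{-l}$.

Thus (1) becomes $Cr_{t+1}=b+F(r_t)$, where $b$ depends on the rewards and

$$C=\sum_{\text{chains}}\omega\sum_{l\le h}d^{-l}f_lf_l^\top,\qquad F(r)=\alpha\sum_{\text{chains}}\omega\sum_{l<h}d^{-l}f_l\,(f_{l+1}^\top r)^+ .$$

Write $r=(x^0,\dots,x^m,c)$, with $x^j\in\mathbf R^n$ and $c\in\mathbf R$. The integer $m$ is chosen below. Let $e_{i,j}$ be the unit vector of coordinate $x^j_i$, with $e_{i,j}=0$ for $j\notin\{0,\dots,m\}$. We use three groups of chains.

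*Amplification.* Choose a rational $\theta\in(1/\alpha,\sqrt d)$, and put $S_h=\sum_{l=1}^h(\theta^2/d)^l$. Since $S_{h-1}/S_h\to1$, we can choose $h$ and $\omega$, independently of $m$, with

$$\omega S_h<1<K:=\alpha\theta\omega S_{h-1}.$$

For $1\le i\le n$ and $1\le j\le m+h$, take a chain of weight $\omega$ with $f_l=\theta^le_{i,j-l}$. These chains add $\omega S_h$ times the identity to $C$ on the blocks $x^j$. For each $j\ge1$, they add $K(x^{j-1})^+$ to block $j$ of $F$.

*Feedback.* Put

$$f(x,c)=\big(G(x-c\mathbf 1)+c\mathbf 1\big)^+-\big(G(x-c\mathbf 1)-c\mathbf 1\big)^+ .$$

Then $f(x,1)=\mathbf 1+\mathrm{sat}(G(x-\mathbf 1))\ge0$. Using $2n$ chains of length two, each of weight $dK^{-m}/\alpha$, add $K^{-m}f(x^m,c)$ to block $0$ of $F$. Their contribution to $C$ has norm $O(K^{-m})$. Choose $m$ so large that $I-C$ is positive definite after these two groups.

*Padding.* A rational positive definite matrix is a positive rational combination of matrices $uu^\top$ with $u$ rational. Add chains of length one to make $C=I$. In particular, $\Phi$ has full column rank.

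Let $r^*$ have $x^j=K^{j-m}\mathbf 1$ and $c=1$. Define the reward of each pair so that $H\Phi r^*=\Phi r^*$. Then $Q^*=\Phi r^*$, and $b=r^*-F(r^*)$ is the unit vector of $c$. The iteration is now

$$c_{t+1}=1,\qquad x^0_{t+1}=K^{-m}f(x^m_t,c_t),\qquad x^j_{t+1}=K(x^{j-1}_t)^+\quad(1\le j\le m).$$

Whenever $c_t=1$, and so for every $t\ge1$,

$$x^m_{t+m+1}-\mathbf 1=\mathrm{sat}\big(G(x^m_t-\mathbf 1)\big).$$

The iteration thus interleaves $m+1$ trajectories of (18). Every trajectory of (18) occurs in this way for some $r_0$ with $c_0=1$. Hence $r_t\to r^*$ from every $r_0$ exactly when every trajectory of (18) converges to zero. $\blacksquare$
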